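# Optimal observation times for an interacting system of Hawkes processes seen through a bounded number of individuals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$ subcritical Hawkes processes that interact in mean field along a directed Erdős–Rényi graph of parameter $p$. The baseline rate and the memory kernel are unknown, and $K$ of the processes are recorded on $[0,t]$. The available estimators of $p$ need $K\to\infty$ and use the value of $N$. We ask what can be learnt when $K$ stays fixed and $N$ is unknown. For smooth kernels that rise linearly from zero, we find the exact order of the observation time. From one individual, $p$ and $N$ can be estimated consistently if and only if $t/N^4\to\infty$. From two individuals, or any larger fixed number, this is possible if and only if $t/N^2\to\infty$. The lower bounds apply to all estimators, and hold for $p$ even when $N$ is known. Without the shape assumption on the kernel, one individual still suffices in a time polynomial in $N$.

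## 1. Introduction

The mutually exciting point processes of Hawkes [7] are a standard model for spike trains and for activity on social networks. In such applications the population is large, few of its members are recorded, and its size is rarely known.

Delattre and Fournier [5] introduced a system of $N$ Hawkes processes in which each directed connection is present with probability $p$, and estimated $p$ from the whole system. Chevallier, Löcherbach and Ost [4] treated the analogous problem for binary chains. Liu [12] considered the observation of $K\le N$ processes. In the subcritical case, under a moment condition of order $q>3$ on the kernel, the estimator of [12] satisfies

$$
\mathbb P(|\hat p-p|\ge\varepsilon)\le \frac C\varepsilon\Big(\frac1{\sqrt K}+\frac{N}{K\sqrt{t^{1-4/(q+1)}}}+\frac N{t\sqrt K}\Big)+CNe^{-cK}.
$$

Liu, Xu and Zhang [13] studied its Gaussian fluctuations. These results need $K$ to be at least of order $\log N$, and the estimator is computed from $N$. A Gaussian toy model [12, Section 4.1] suggests that the term $K^{-1/2}$ cannot be removed.

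Other works infer global features of a network from a few nodes: the mean degree [14] or the size [6] of a network of differential equations, and the connection probability of a neuronal network by simulation [3]. To our knowledge, the time needed to estimate $p$ or $N$ from a bounded number of Hawkes processes, as $N\to\infty$, has not been considered.

We use the cluster representation of Hawkes and Oakes [8] and a factorial version of the tree formula of Jovanović, Hertz and Rotter [9]. Cumulant matching for Hawkes processes was used by Achab et al. [1]. Bonnet et al. [2] showed that the spectrum does not identify a Hawkes process corrupted by Poisson noise, and our lower bound exploits a similar phenomenon. The imaginary part of the bispectrum, which appears in Section 5.3, was used by Kresin et al. [10] to detect the direction of time. The lower bounds follow Le Cam's method with two priors [15, Chapter 2].

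### 1.1. Setting

Let $\vartheta=(\mu,\phi,p)$, with $\mu>0$, $p\in(0,1)$ and $\phi:[0,\infty)\to[0,\infty)$ integrable. Let $\theta=(\theta_{ij})_{i,j\le N}$ have i.i.d. Bernoulli($p$) entries, the diagonal included. Given $\theta$, the counting processes $Z^{1,N},\dots,Z^{N,N}$ start from $0$, have no common jumps, and have intensities

$$
\lambda^{i,N}_t=\mu+\frac1N\sum_{j=1}^N\theta_{ij}\int_0^{t-}\phi(t-s)\,dZ^{j,N}_s .
$$

The system is well defined by [5, Proposition 1]. We write $\mathbb P_{N,\vartheta}$ for the joint law of the graph and the processes.

### 1.2. Assumptions

Set $\Lambda=\int_0^\infty\phi$. For $R>2$, let $\mathcal P_R$ be the set of parameters such that

$$
\mu,\Lambda\in[\tfrac1R,R],\quad p\in[\tfrac1R,1-\tfrac1R],\quad \Lambda p\le1-\tfrac1R,\quad \int_0^\infty s\phi(s)\,ds\le R,\quad\int_0^\infty\phi^2\le R .
$$

As $R$ grows, these sets exhaust assumption $H(1)$ of [13] with $0<p<1$.

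Let $\mathcal Q_R\subset\mathcal P_R$ consist of the parameters for which $\phi$ has a Lipschitz derivative on $[0,\infty)$ and

$$
\phi(0)=0,\qquad\phi'(0)\ge1/R,\qquad\max\{|\phi|,|\phi'|,|\phi''|\}(s)\le R(1+s)^{-2}\ \text{ a.e.}
$$

Examples are multiples of the usual synaptic kernels $se^{-bs}$ and $e^{-bs}-e^{-b's}$, $0<b<b'$.

We say that kernels converge when the measures $\phi(s)ds$ converge weakly. Then $\mathcal P_R$ is compact and metrizable, by tightness and weak compactness in $L^2$. The set $\mathcal Q_R$ is closed in it, by the Arzelà–Ascoli theorem.

### 1.3. Main goal

We fix $K\ge1$ and observe $(Z^{i,N}_s)_{i\le K,\,s\le t}$. We want to know how $t$ must grow with $N$ for $p$, and $N$ itself, to be estimable.

### 1.4. Notations

$\mathbb E_\theta$ is the expectation given the graph, and $\theta^K=(\theta_{ij})_{i,j\le K}$. A matrix $\eta\in\{0,1\}^{K\times K}$ is called a *pattern*. The pattern $\theta^K$ is not observed.

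Kernels are extended by $0$ to negative times, and $\hat f(\omega)=\int e^{\mathrm i\omega s}f(s)ds$. We put

$$
a=\Lambda p,\qquad m=\frac\mu{1-a},\qquad\chi=\sum_{j\ge2}p^j\phi^{*j}.
$$

The observed events form a point process $Z$ on $\mathbb X=\mathbb R\times\{1,\dots,K\}$. For points $x_l=(s_l,i_l)$, we write $\operatorname{diam}=\max s_l-\min s_l$. The positive constants $c,C$ may vary between occurrences, and never depend on $N$ or $t$.

## 2. Main result

### 2.1. Main result

We first define the estimator. Let $\mathcal T_k$ be the finite set of rooted trees with $k$ vertices labelled $1,\dots,k$, in which every other vertex is unlabelled and has at least two children. For a pattern $\eta$ and points $x_l=(s_l,i_l)\in\mathbb X$, set

$$
\bar c_k^{\,\vartheta,\eta}(x_1,\dots,x_k)=m\sum_{\mathsf T\in\mathcal T_k}\mathbb E\int\prod_{v\to w}(\chi+\zeta_{wv}\phi)(s_w-s_v)\prod_{v\text{ unlabelled}}ds_v. \tag{1}
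$$

The first product runs over the edges of $\mathsf T$, from parent $v$ to child $w$, and

- $\zeta_{wv}=p$ if $w$ is unlabelled;
- $\zeta_{wv}=\eta_{i_wi_v}$ if $v$ and $w$ are labelled;
- $\zeta_{wv}=\zeta^v_{i_w}$ if only $w$ is labelled, where the $\zeta^v_i$ are i.i.d. Bernoulli($p$).

Fix an order $k\ge2$ and a class $\mathcal P\in\{\mathcal P_R,\mathcal Q_R\}$. Enumerate the boxes $B_j=B_{j,1}\times\dots\times B_{j,r_j}$, $1\le r_j\le k$, whose sides are of the form $I_l\times\{i_l\}$, with $i_l\le K$ and with pairwise disjoint intervals $I_l\subset[0,\infty)$ having rational endpoints. Put $\kappa_j(\vartheta,\eta)=\int_{B_j}\bar c_{r_j}^{\,\vartheta,\eta}$.

Let $\hat\kappa_j$ be the joint cumulant of the shifted counts $Z(U+B_{j,1}),\dots,Z(U+B_{j,r_j})$, where the path $Z$ is frozen and $U$ is uniform on $[0,t/2]$. If the intervals of $B_j$ do not all lie in $[0,t/2]$, put $\hat\kappa_j=0$. Define

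$$
\mathcal D(n,\vartheta,\eta)=\sum_{j\ge1}2^{-j}\min\big\{1,\ |n^{r_j-1}\hat\kappa_j-\kappa_j(\vartheta,\eta)|\big\}.
$$

Enumerate the triples $(n,\vartheta,\eta)$ with $n$ a positive integer and $\vartheta$ in a countable dense subset of $\mathcal P$. The *estimator of order $k$ on $\mathcal P$* is the first triple $(\hat N,\hat\vartheta,\hat\eta)$ at which $\mathcal D$ is within $1/t$ of its infimum. It does not use $N$. Its error is

$$
\operatorname{err}=|\hat N/N-1|+|\hat p-p|+|\hat\mu-\mu|+|\hat\Lambda-\Lambda| .
$$

Set $t_1(N)=N^4$, and $t_K(N)=N^2$ for $K\ge2$.

**Theorem 2.1.** *Fix $K\ge1$.*

*(i) Use the estimator on $\mathcal Q_R$ of order $3$ if $K=1$, and of order $2$ if $K\ge2$. If $N\to\infty$ and $t/t_K(N)\to\infty$, then for every $\varepsilon>0$,*

$$
\sup_{\vartheta\in\mathcal Q_R}\mathbb P_{N,\vartheta}(\operatorname{err}>\varepsilon)\longrightarrow0 .
$$

*(ii) There are absolute constants $R_0$ and $\delta>0$ with the following property. For every $D>0$ there is $c>0$ such that, for $R\ge R_0$, $N$ large and $t\le D\,t_K(N)$, all measurable functions $\tilde p,\tilde N$ of the observation satisfy*

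$$
\sup_{\vartheta\in\mathcal Q_R}\mathbb P_{N,\vartheta}(|\tilde p-p|\ge\delta)\ge c,\qquad
\max_{N\le n\le2N}\ \sup_{\vartheta\in\mathcal Q_R}\mathbb P_{n,\vartheta}(|\tilde N/n-1|\ge\delta)\ge c .
$$

Thus, for $R\ge R_0$, uniformly consistent estimation is possible exactly when $t/t_K(N)\to\infty$. A second individual divides the required time by $N^2$, and finitely many further individuals do not change its order.

The next two statements need no smoothness or shape condition on $\phi$.

**Theorem 2.2.** *There is a universal integer $k_0\ge2$ such that, for $K=1$ and every $R$, the estimator of order $k_0$ on $\mathcal P_R$ satisfies $\sup_{\vartheta\in\mathcal P_R}\mathbb P_{N,\vartheta}(\operatorname{err}>\varepsilon)\to0$ for every $\varepsilon>0$, as soon as $N\to\infty$ and $t/N^{2k_0-2}\to\infty$.*

**Proposition 2.3.** *Let $K\ge2$, $N\to\infty$ and $t/N^2\to\infty$. For every $\vartheta\in\mathcal P_R$ and $\varepsilon>0$, the estimator of order $2$ on $\mathcal P_R$ satisfies*

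$$
\limsup\mathbb P_{N,\vartheta}(\operatorname{err}>\varepsilon)\le\big(p^2+(1-p)^2\big)^{K(K-1)/2}.
$$

**Remark 2.4.** The kernels used for Theorem 2.1(ii) decay exponentially, so the lower bounds hold under $H(q)$ of [13] for every $q$. We obtain matching upper bounds only on $\mathcal Q_R$, which excludes the exponential kernel; see Remark 5.3. The integer $k_0$ comes from Hilbert's basis theorem and is not explicit.

### 2.2. Heuristics for the two exponents

This subsection is informal. An observed individual looks like a Poisson process, in which groups of $k$ causally related events occur at a rate of order $N^{1-k}$. The sampling error has order $t^{-1/2}$, so pairs become visible at time $N^2$ and triples at time $N^4$.

A hidden individual influences two given individuals with probability $p^2$, and a single one with probability $p$. Autocovariances therefore exceed cross-covariances by a term proportional to $p(1-p)$, which two individuals reveal.

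With one individual there is only one covariance function, and a change of $p$ or $N$ can be compensated by a change of $\phi$. To push this up to time $N^4$, the covariances must agree to order $N^{-2}$, although the random graph makes them fluctuate at order $N^{-3/2}$. We achieve this by letting the kernel under each hypothesis imitate the fluctuation of the graph under the other one.

### 2.3. Plan of the paper

Section 3 describes the clusters. Section 4 proves limit theorems for cumulants and reduces consistency to an identification problem, which Section 5 solves. Section 6 constructs the hypotheses for the lower bounds, and Section 7 concludes. Two technical proofs are given in the appendices.

## 3. Preliminaries

### 3.1. Some notations

Let $A_N=\theta/N$ and $L_N(i)=\sum_jA_N(i,j)$. When $\Lambda\max_iL_N(i)<1$, put

$$
\ell_N=\sum_{l\ge0}\Lambda^lA_N^l\mathbf 1,\qquad m_i=\mu\,\ell_N(i),\qquad\psi_{ij}=\sum_{l\ge1}A_N^l(i,j)\phi^{*l}.
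$$

With $\delta_N=N^{-1/4}$, consider the event

$$
\Omega_N=\Big\{\max_i|L_N(i)-p|\le\delta_N,\ \max_{i,j}|NA_N^2(i,j)-p^2|\le\delta_N\Big\}.
$$

**Lemma 3.1.** *Uniformly on $\mathcal P_R$, we have $\mathbb P(\Omega_N)\to1$ and the following holds for large $N$. There is a function $\bar\psi$ with $\int(1+s)\bar\psi(s)ds\le C$ such that, on $\Omega_N$ and for all $i,j$,*

$$
N\psi_{ij}\le\bar\psi,\qquad\|N\psi_{ij}-\chi-\theta_{ij}\phi\|_1\le C\delta_N,\qquad|m_i-m|\le C\delta_N .
$$

*Proof.* The first claim follows from Hoeffding's inequality and a union bound. On $\Omega_N$, the row sums of $A_N^l$ lie between $(p-\delta_N)^l$ and $(p+\delta_N)^l$. Hence $NA_N^l(i,j)\le(p+\delta_N)^{l-1}$ for $l\ge1$, and for $l\ge2$,

$$
(p-\delta_N)^{l-2}(p^2-\delta_N)\le NA_N^l(i,j)\le(p+\delta_N)^{l-2}(p^2+\delta_N).
$$

Take $\bar\psi=\sum_{l\ge1}(p+\delta_N)^{l-1}\phi^{*l}$. Since $\Lambda(p+\delta_N)\le1-1/(2R)$ for large $N$, the claims follow by summing over $l$. ∎

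### 3.2. The cluster representation

Fix a graph with $\Lambda\max_iL_N(i)<1$. By [8], the system can be built as follows. Immigrants of each type arrive at rate $\mu$ on $[0,\infty)$. An event of type $j$ at time $s$ produces children of type $i$ according to a Poisson process of intensity $A_N(i,j)\phi(\cdot-s)$, independently of everything else.

Adding immigrants at negative times gives a stationary process $\tilde Z=Z+Z^-$ on $\mathbb X$. It is the union of a Poisson family of finite sets $\xi\subset\mathbb X$, the observed parts of the clusters. Let $\Pi$ be the intensity measure of this family. The exponential formula for Poisson processes gives

$$
\operatorname{cum}_\theta\big(\tilde Z(E_1),\dots,\tilde Z(E_k)\big)=\int\prod_{l\le k}\xi(E_l)\,\Pi(d\xi). \tag{2}
$$

Let $c_k$ be the density under $\Pi$ of the ordered $k$-tuples of distinct points of $\xi$. For disjoint sets $E_l$, the cumulant (2) equals $\int_{E_1\times\dots\times E_k}c_k$. We have

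$$
c_k(x_1,\dots,x_k)=\sum_{\mathsf T\in\mathcal T_k}\ \sum_{(i_v)}\int m_{i_{\rm root}}\prod_{v\to w}\psi_{i_wi_v}(s_w-s_v)\prod_{v\text{ unlabelled}}ds_v, \tag{3}
$$

where the types $i_v$ of the unlabelled vertices run over $\{1,\dots,N\}$.

To see this, take $k$ distinct events of one cluster and their genealogy up to their most recent common ancestor. Erasing the unlabelled vertices with a single child leaves a unique tree of $\mathcal T_k$. The root, of type $i$, has mean density $m_i$. By the multivariate Mecke formula [11, Chapter 4], the contributions of the lines of descent multiply. Summing over the erased vertices of a line gives $\psi_{i_wi_v}$.

Suppose that $N\psi_{ij}\le\bar\psi$ with $\int(1+s)\bar\psi\le C$. A tree with $r$ unlabelled vertices has $k+r-1$ edges and $N^r$ choices of types, so

$$
\int_{\mathbb X^{k-1}}c_k(x_1,\dots,x_k)\,dx_2\cdots dx_k\le C_kN^{1-k}. \tag{4}
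$$

Moreover,

$$
\mathbb E_\theta\big[Z^-([0,\infty)\times\{1,\dots,K\})\big]=\mu\sum_{i\le K}\sum_{j\le N}\int s\,\psi_{ij}(s)\,ds\le C. \tag{5}
$$

## 4. Limit theorems for the cumulants

In this section all estimates are uniform on $\mathcal P_R$, and constants may depend on the box $B_j$.

### 4.1. The cumulants given the graph

**Lemma 4.1.** *For each $j$, the function $\kappa_j(\cdot,\eta)$ is continuous on $\mathcal P_R$, and*

$$
\mathbf 1_{\Omega_N}\Big(N^{r_j-1}\int_{B_j}c_{r_j}-\kappa_j(\vartheta,\theta^K)\Big)\longrightarrow0\quad\text{in probability.}
$$

*Proof.* Fix a tree, and use the time of the root and the edge lengths as variables. Integrating $\mathbf 1_{B_j}$ over the time of the root leaves a bounded continuous function of the edge lengths. This function is then integrated against the product of the edge kernels. Continuity follows, because $\chi(s)ds$ depends weakly continuously on $\vartheta$.

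By the same representation and Lemma 3.1, we may replace $m_{i_{\rm root}}$ by $m$ and each $N\psi_{ii'}$ by $\chi+\theta_{ii'}\phi$ in (3), at a cost $O(\delta_N)$. Expanding the product leaves bounded coefficients multiplied by averages

$$
N^{-r}\sum_{(i_v)}\ \prod_{(v\to w)\in F}\theta_{i_wi_v},
$$

where $F$ is a set of edges and $r$ is the number of unlabelled vertices.

Condition on $\theta^K$. For all but a fraction $O(1/N)$ of the terms, the unlabelled types are distinct and larger than $K$. Such a term has conditional mean $\mathbb E\prod_F\zeta_{wv}$, with $\eta=\theta^K$. Two such terms with disjoint sets of unlabelled types are conditionally independent. The conditional variance of the average is therefore $O(1/N)$, and we obtain (1). ∎

### 4.2. The empirical cumulants

**Lemma 4.2.** *For each $j$, the variables $\mathbf 1_{\Omega_N}\sqrt t\,\big(\hat\kappa_j-\int_{B_j}c_{r_j}\big)$ are bounded in probability as $N,t\to\infty$.*

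*Proof.* Work on $\Omega_N$, and let $E=[0,\tau]\times\{1,\dots,K\}$ contain the sides of $B_j$. Powers are linear combinations of falling factorials, so (4) gives

$$
\int\xi(E)\,|\xi|^q\,\Pi(d\xi)\le C_q\qquad(q\ge0). \tag{6}
$$

By (2), all moments of $\tilde Z(E)$ are bounded. A cumulant is a polynomial in mixed moments, so it suffices to treat each of these. Let $F_s$ be a product of $r\le r_j$ of the counts $Z(s+B_{j,l})$, and let $\tilde F_s$ be the same product for $\tilde Z$.

The covariance of $\tilde F_0$ and $\tilde F_s$ is a finite sum of products of joint cumulants. In each product, at least one cumulant involves factors of both $\tilde F_0$ and $\tilde F_s$. Hence

$$
|\operatorname{Cov}_\theta(\tilde F_0,\tilde F_s)|\le C\int\xi(E)\,\xi(s+E)\,|\xi|^{2r}\,\Pi(d\xi).
$$

Since $\int\xi(s+E)ds=\tau|\xi|$, (6) shows that $\frac2t\int_0^{t/2}\tilde F_sds$ has conditional variance at most $C/t$.

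Finally, $0\le\tilde F_s-F_s\le\tilde F_s\mathbf 1_{\{Z^-(s+E)\ge1\}}$. By the Cauchy–Schwarz inequality and (5),

$$
\frac2t\int_0^{t/2}\mathbb E_\theta|\tilde F_s-F_s|\,ds\le C\Big(\frac2t\int_0^\infty\mathbb E_\theta[Z^-(s+E)]\,ds\Big)^{1/2}\le\frac C{\sqrt t}.\qquad∎
$$

### 4.3. Reduction to identification

Let $n,n'>0$ be real. Call $(n,\vartheta,\eta)$ and $(n',\vartheta',\eta')$ *$k$-equivalent* if

$$
n^{1-r}\,\bar c_r^{\,\vartheta,\eta}=(n')^{1-r}\,\bar c_r^{\,\vartheta',\eta'}\quad\text{a.e., for }r=1,\dots,k .
$$

Call $\eta$ *identifying* for $(\mathcal P,k)$ if, for all $n,n',\eta'$ and all $\vartheta,\vartheta'\in\mathcal P$, this equivalence forces $(n,p,\mu,\Lambda)=(n',p',\mu',\Lambda')$.

**Proposition 4.3.** *If $N\to\infty$ and $t/N^{2k-2}\to\infty$, the estimator of order $k$ on $\mathcal P$ satisfies, for every $\varepsilon>0$,*

$$
\sup_{\vartheta\in\mathcal P}\mathbb P_{N,\vartheta}\big(\operatorname{err}>\varepsilon,\ \theta^K\text{ is identifying for }(\mathcal P,k)\big)\longrightarrow0 .
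$$

*Proof.* By Lemmas 4.1 and 4.2, $\mathcal D(N,\vartheta,\theta^K)\to0$ in probability, uniformly in $\vartheta$. Since $\mathcal D$ is continuous in $\vartheta$, the same holds for $\mathcal D(\hat N,\hat\vartheta,\hat\eta)$.

If the claim failed, we could choose a sequence of parameters $\vartheta_N$ and of outcomes along which both quantities tend to $0$, the pattern $\theta^K$ is identifying, and $\operatorname{err}>\varepsilon$. Along a subsequence, $\vartheta_N\to\vartheta$, $\hat\vartheta\to\vartheta'$, $\theta^K=\eta$, $\hat\eta=\eta'$ and $\hat N/N\to\lambda\in[0,\infty]$. For every $j$,

$$
N^{r_j-1}\hat\kappa_j\to\kappa_j(\vartheta,\eta),\qquad\hat N^{r_j-1}\hat\kappa_j\to\kappa_j(\vartheta',\eta').
$$

Some $j$ with $r_j=2$ has $\kappa_j(\vartheta,\eta)>0$, so $\lambda<\infty$. By symmetry, $\lambda>0$. The boxes determine translation invariant densities almost everywhere, so $(1,\vartheta,\eta)$ and $(\lambda,\vartheta',\eta')$ are $k$-equivalent. Hence $\operatorname{err}\to0$, a contradiction. ∎

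## 5. Identification of the parameters

We call a quantity *known* if it takes the same value on equivalent triples. The mean $\bar c_1=m$ is known. It is thus enough to recover $n$, $p$ and $a$.

We use twice the injectivity of the sine transform: a real integrable function $f$ on $[0,\infty)$ is determined by $\operatorname{Im}\hat f$.

### 5.1. The spectrum and the bispectrum

Put $g=\hat\phi$ and $h=pg$. Then $|h|\le a<1$ and $\hat\chi=h^2/(1-h)$. Put also

$$
\Psi=h+\hat\chi,\qquad Q=|\Psi|^2+p(1-p)|g|^2,\qquad T=2\operatorname{Re}\hat\chi+|\Psi|^2=\sum_{j+l\ge2}h^j\bar h^l .
$$

On $\mathcal Q_R$, two integrations by parts and the Riemann–Lebesgue lemma give

$$
g(\omega)\sim-\phi'(0)\,\omega^{-2}\qquad(|\omega|\to\infty). \tag{7}
$$

Take the Fourier transform of $\bar c_k/m$, with one time fixed at $0$, at frequencies $\omega_1+\dots+\omega_k=0$. In (1), each edge then contributes $\hat\chi+\zeta_{wv}g$, evaluated at the sum of the frequencies of the labels below that edge.

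For $k=2$, types $(i,j)$ and frequencies $(\omega,-\omega)$, the three trees give the spectrum

$$
S_{ij}=T+\eta_{ij}g+\eta_{ji}\bar g+\mathbf 1_{\{i=j\}}\,p(1-p)|g|^2. \tag{8}
$$

Set $u=\hat\chi+\eta_{11}g$, so that $S:=S_{11}=u+\bar u+Q$. Set $X=\hat\chi+\zeta g$ with $\zeta$ Bernoulli($p$). In the next formula, the subscript $l$ means evaluation at $\omega_l$. For $k=3$ and all types equal to $1$, we obtain the bispectrum

$$
B=\sum_{j<l}u_ju_l+\sum_{j\ne l}(\bar u_j+Q_j)u_l+\sum_{j}(\bar\Psi_j+|\Psi_j|^2)\,\mathbb E\prod_{l\ne j}X_l+\mathbb E[X_1X_2X_3]. \tag{9}
$$

The 22 trees of $\mathcal T_3$ enter (9) as follows.

| Shape | Number | Weight |
|---|---|---|
| Labelled root with two leaves | 3 | $u_ju_l$ |
| Labelled chain | 6 | $\bar u_ju_l$ |
| Unlabelled root with a leaf and a labelled chain of two vertices | 6 | $Q_ju_l$ |
| Labelled root above an unlabelled fork | 3 | $\bar\Psi_j\,\mathbb E\prod_{l\ne j}X_l$ |
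| Unlabelled root with a leaf and an unlabelled fork | 3 | $\Psi_j\bar\Psi_j\,\mathbb E\prod_{l\ne j}X_l$ |
| Unlabelled root with three leaves | 1 | $\mathbb E[X_1X_2X_3]$ |

At order $2$ the functions $S_{ij}/n$ are known. At order $3$, so is $B/n^2$.

### 5.2. Two individuals

Put $\gamma=g/n$, $\sigma=np(1-p)$ and $s_{ij}=S_{ij}/n$. By (8),

$$
s_{ij}=T/n+\eta_{ij}\gamma+\eta_{ji}\bar\gamma+\mathbf 1_{\{i=j\}}\sigma|\gamma|^2 .
$$

With the increasing function $J(a)=\sum_{j\ge0}(j+3)a^j$, we have

$$
T(0)/n=np^2\gamma(0)^2J(a),\qquad a=np\,\gamma(0). \tag{10}
$$

Now $np^2=\sigma p/(1-p)$ and $np=\sigma/(1-p)$. For fixed $\sigma$ and $\gamma(0)$, the quantity $T(0)/n$ is therefore strictly increasing in $p$. Consequently,

$$
\sigma,\ \gamma(0)\text{ and }T(0)/n\text{ determine }(n,p,a). \tag{11}
$$

**Lemma 5.1.** *Every non-symmetric pattern is identifying for $(\mathcal P_R,2)$.*

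*Proof.* Say $\eta_{12}\ne\eta_{21}$. From $\operatorname{Im}s_{12}=(\eta_{12}-\eta_{21})\operatorname{Im}\gamma$ we recover $(\eta_{12}-\eta_{21})\phi/n$. Since $\phi\ge0$, this gives $\eta_{12}$, $\eta_{21}$ and $\gamma$. Then $T/n$ is known from $s_{12}$, and $\sigma|\gamma|^2+2\eta_{11}\operatorname{Re}\gamma$ is known from $s_{11}$.

If two equivalent triples have the same $\eta_{11}$, they have the same $\sigma$, and (11) applies. Otherwise $\operatorname{Re}\gamma$ is a constant multiple of $|\gamma|^2$, so that

$$
T/n=np^2\big(4(\operatorname{Re}\gamma)^2-|\gamma|^2\big)+O(|\gamma|^3)=-np^2|\gamma|^2+O(|\gamma|^3).
$$

The continuous function $\gamma$ tends to $0$, so it takes arbitrarily small nonzero values. Hence the two triples have the same $np^2$. By (10) they have the same $a$ and $np$, and thus the same $n$ and $p$. ∎

**Lemma 5.2.** *For $K\ge2$, every pattern is identifying for $(\mathcal Q_R,2)$.*

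*Proof.* By Lemma 5.1 we may assume $\eta_{12}=\eta_{21}$ for both triples. By (7), $\omega^2s_{1j}(\omega)\to-2\eta_{1j}\phi'(0)/n$ for $j=1,2$. So $\eta_{11}$ and $\eta_{12}$ are known. Consider the known function

$$
\Delta=s_{11}-s_{12}=\sigma|\gamma|^2+2(\eta_{11}-\eta_{12})\operatorname{Re}\gamma .
$$

*Case 1: $\eta_{11}=\eta_{12}=0$.* At infinity, $\Delta/s_{12}\to(1-p)/(3p)$, which gives $p$. Then $s_{12}(0)/\Delta(0)=pJ(a)/(1-p)$ gives $a$, and $s_{12}(0)=a^2J(a)/n$ gives $n$.

*Case 2: $\eta_{11}=\eta_{12}=1$.* At infinity, $4\Delta/s_{12}^2\to\sigma$. Then $\Delta(0)$ gives $\gamma(0)$, $s_{12}(0)$ gives $T(0)/n$, and (11) applies.

*Case 3: $\eta_{11}-\eta_{12}=\pm1$.* We use a spectral factorization argument. Here $1+\sigma\Delta=|1\pm\sigma\gamma|^2$, with $|\sigma\gamma|\le(1-p)a<1$. By (7), $\gamma$ is integrable. Each $\phi^{*j}$, $j\ge1$, is continuous on $\mathbb R$ and vanishes at $0$, so Fourier inversion gives $\int\gamma^j=0$. Expanding the logarithm,

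$$
\int_{\mathbb R}\log(1+\sigma\Delta(\omega))\,d\omega=0 .
$$

If two equivalent triples had $\sigma<\sigma'$, the strictly concave function $x\mapsto\int\log(1+x\Delta)$ on $[0,\sigma']$ would vanish at $0$, $\sigma$ and $\sigma'$. This is impossible, so $\sigma$ is known. Then $1\pm\sigma\gamma(0)=\sqrt{1+\sigma\Delta(0)}$ gives $\gamma(0)$, and we conclude as in Case 2. ∎

**Remark 5.3.** Lemma 5.2 fails for exponential kernels, for which $\operatorname{Re}h=|h|^2/a$. Keep $n$, $\mu$ and $h$ fixed. By (8), the parameter $p$ with $\eta=0$ is $2$-equivalent to $p'=(1+2/a)p$ with $\eta'$ the identity matrix, whenever $p'<1$. Self-loops then imitate common input.

### 5.3. One individual

**Lemma 5.4.** *For $K=1$, both patterns are identifying for $(\mathcal Q_R,3)$.*

*Proof.* As above, $\eta_{11}$ is known from the limit of $\omega^2S(\omega)/n$. For $x\in\mathbb R$, let

$$
\Gamma(x)=\lim_{\omega\to\infty}\frac{B(\omega,-\omega-x,x)}{S(\omega)} .
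$$

We show that this limit exists, so that $\Gamma/n$ is known. Write $\rho=-\phi'(0)/\omega^2$. By (7), $g_1\sim g_2\sim\rho$.

*Case 1: $\eta_{11}=0$.* For $l=1,2$ we have $u_l\sim p^2\rho^2$, $Q_l\sim p\rho^2$, $\Psi_l\sim p\rho$ and $X_l/\rho\to\zeta$. In particular, $S(\omega)\sim p(2p+1)\rho^2$. After division by $\rho^2$, the four terms of (9) converge to the values at $x$ of

$$
2p^2u,\qquad2p(p+1)u+2p^2(\bar u+Q),\qquad p(\bar\Psi+|\Psi|^2)+2p^2(u+g),\qquad p(u+g).
$$

Using $\Psi=u+pg$, we find $\Gamma=\Gamma_1+\Gamma_2$, where

$$
\Gamma_1=\frac{2pS+2\operatorname{Re}\Psi+|\Psi|^2}{2p+1},\qquad\Gamma_2=2u+\frac{p+1}{2p+1}\,g .
$$

The function $\Gamma_1$ is real, and $\Gamma_2$ is the transform of a real integrable function on $[0,\infty)$. So $\Gamma_2/n$ and $\Gamma_1/n$ are known separately. At infinity,

$$
\frac{\Gamma_1}{\Gamma_2}\to\frac{2p}{p+1},\qquad\frac{S/n}{(\Gamma_2/n)^2}\to n\,\frac{p(2p+1)^3}{(p+1)^2}.
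$$

These limits give $p$ and $n$. Finally, $S(0)=a^2\big(J(a)+(1-p)/p\big)$ gives $a$.

*Case 2: $\eta_{11}=1$.* Now $u_1\sim u_2\sim\rho$ and $S(\omega)\sim2\rho$. The last two terms of (9) are $O(\rho^2)$, and the first two give $\Gamma=S+u$. Hence $u/n$ and $Q/n$ are known.

At infinity, $(Q/n)/|u/n|^2\to np$. So the functions

$$
pu=h+p\hat\chi,\qquad pQ=p|h+\hat\chi|^2+(1-p)|h|^2
$$

are known, and so is

$$
pQ-|pu|^2=p(1-p)|\hat\chi|^2 .
$$

The ratio of this function to $|pu|^4$ tends to $p(1-p)$ at infinity. Its value at $0$ then gives $\hat\chi(0)=a^2/(1-a)$, and hence $a$. Finally, $pu(0)=a+p\hat\chi(0)$ gives $p$, and $np$ gives $n$. ∎

### 5.4. One individual and a general kernel

**Lemma 5.5.** *There is an integer $k_0\ge2$ such that, for $K=1$ and every $R$, both patterns are identifying for $(\mathcal P_R,k_0)$.*

*Proof.* Write $\eta=\eta_{11}$, $y=a/(1-a)$ and $q_k=\int\bar c_k(0,s_2,\dots,s_k)\,ds_2\cdots ds_k$. We first show that the whole sequence $(n^{1-k}q_k)_{k\ge1}$ determines $(n,p,\mu,\Lambda)$.

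**Step 1.** After integration, an edge in (1) has weight $y-a+\zeta_{wv}\Lambda$, which equals $y$ when the child is unlabelled. Let $W(x)$ and $V(x)$ be the exponential generating series of the weighted trees with labelled and unlabelled root, respectively. Decomposition at the root gives

$$
W=x\,e^{(y-a+\eta\Lambda)W+yV},\qquad V=\mathbb E[e^{\Sigma}-1-\Sigma],\qquad\Sigma=(y-a+\zeta\Lambda)W+yV .
$$

Put $Y=\mathbb E[e^\Sigma]-1=V+y(W+V)$. Then $W+V=(1-a)(W+Y)$ and $(y-a)W+yV=aY$. Hence

$$
W=x\,e^{aY+\eta\Lambda W},\qquad(1+Y)e^{-aY}=1-p+pe^{\Lambda W}. \tag{12}
$$

Since $a<1$, the implicit function theorem shows that these series converge near $0$. With $M=n\mu$ and $x=v/n$,

$$
G:=\sum_{k\ge1}n^{1-k}q_k\frac{v^k}{k!}=nm(W+V)=M(W+Y).
$$

**Step 2.** The function $(1+Y)e^{-aY}$ has positive derivative on $[-1,0]$, and equals $1-p$ at a unique $Y_*\in(-1,0)$. Follow the real solution of (12) for $Y\in(Y_*,0]$. Along it, $dG/dY>0$, and $G\to-\infty$ as $Y\downarrow Y_*$.

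Thus $v=nWe^{-aY-\eta\Lambda W}$ is a real analytic function of $G\in(-\infty,0]$. Near $0$ it is the inverse of the series $G(v)$. It is therefore determined on the whole half-line by the sequence $(n^{1-k}q_k)$.

Since $W=G/M-Y$, the second equation in (12) gives $Y-Y_*=be^{\Lambda G/M}+O(e^{2\Lambda G/M})$ as $G\to-\infty$, for some $b>0$. Put $d=(\eta-p)\Lambda\ne0$. Then

$$
\log(-v)=-\frac{\eta\Lambda}MG+\log(MY_*-G)+(dY_*-\log\mu)+be^{\Lambda G/M}\Big(d+\frac M{MY_*-G}\Big)+O(e^{2\Lambda G/M}).
$$

The coefficients of $G$, $1$ and $1/G$ determine $\eta\Lambda/M$ (hence $\eta$), $dY_*-\log\mu$ and $MY_*$. We can thus subtract the first three terms exactly. The remainder determines $\Lambda/M$, $bd$ and $bM$, and hence $d/M$.

Now $\eta-p=(d/M)/(\Lambda/M)$ gives $p$, and $dY_*=(d/M)(MY_*)$ gives $\mu$. Finally $q_1=m$ gives $a$, and then $\Lambda$, $M$ and $n$.

**Step 3.** We have $q_k=mP_k^\eta(p,\Lambda,y)$ for a universal polynomial $P^\eta_k$. For each of the four pairs $(\eta,\eta')$, consider the polynomials in ten indeterminates

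$$
(n')^{k-1}mP_k^\eta(p,\Lambda,y)-n^{k-1}m'P_k^{\eta'}(p',\Lambda',y'),\qquad k\ge1 .
$$

By Hilbert's basis theorem, there is $k_0\ge2$ such that, for each pair, those with $k\le k_0$ generate the same ideal as all of them. Hence $k_0$-equivalent triples have the same sequence $(n^{1-k}q_k)_{k\ge1}$, and Step 2 applies. ∎

## 6. The lower bounds

### 6.1. Comparing two cluster processes

Let $\mathbb X_t=[0,t]\times\{1,\dots,K\}$. Let $\nu=(\nu_k)_{k\ge1}$ be symmetric nonnegative functions on $\mathbb X_t^k$, with $|\nu|:=\sum_k\frac1{k!}\int\nu_k<\infty$. Denote by $P_\nu$ the law of the union of a Poisson family of clusters, in which the clusters of size $k$ have intensity $\nu_k/k!$. Write $\mathcal H(\nu,\nu')=\int\sqrt{dP_\nu\,dP_{\nu'}}$ for the Hellinger affinity.

The next lemma, proved in Appendix A, says that a Poisson background hides a change of size $\varepsilon$ for a time of order $\varepsilon^{-2}$.

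**Lemma 6.1.** *Let $b>0$. There are $\varepsilon_0,C>0$, depending only on $b$ and $K$, with the following property. Suppose that $\varepsilon\le\varepsilon_0$, $\min(\nu_1,\nu_1')\ge b$ and*

$$
|\nu_k-\nu'_k|\le\varepsilon\,e^{-\operatorname{diam}/8}\,\mathbf 1_{\{k\le4\}}+r_k\qquad(k\ge1),
$$

*where the $r_k$ are symmetric and nonnegative. Then $\mathcal H(\nu,\nu')\ge\exp\big(-|r|-C(1+t)\varepsilon^2\big)$.*

Let $\varpi(s)=e^{-|s|/2}(1+|s|)^{-2}$, which satisfies $\varpi*\varpi\le16\varpi$. Let $\mathcal B$ be the space of functions $w=c+\hat f$, with $c$ and $f$ real, for which

$$
\|w\|=|c|+16\|f/\varpi\|_\infty<\infty .
$$

It is a real Banach algebra, complex conjugation is an isometry of it, and $\sup|w|\le\|w\|$.

**Lemma 6.2.** *Let $D>0$. Consider two systems with fixed graphs of sizes in $[N,2N]$, baselines in $[1/2,8]$, and kernels whose transforms have norm at most $1/4$ in $\mathcal B$. Assume one of the following:*

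*(a) $\max_{i\le K}|m_i-m_i'|\le D/N$ and $t\le DN^2$;*

*(b) $K=1$, $m_1=m_1'$, $|c_2-c_2'|(s_1,s_2)\le DN^{-2}\varpi(s_1-s_2)$ and $t\le DN^4$.*

*Then, for large $N$, the laws of the two observations have affinity at least $c(D,K)>0$.*

*Proof.* For every graph of size at least $N$, we have $N\psi_{ij}\le\sum_{l\ge1}\phi^{*l}\le\varpi$. So (4) and (5) hold.

In (3), the total length of the edges is at least $\operatorname{diam}$. Use half of the exponential decay of each edge to extract $e^{-\operatorname{diam}/4}$. Use the other half to integrate each unlabelled vertex against one edge to a child, starting from the root. This gives

$$
c_k\le C_kN^{1-k}e^{-\operatorname{diam}/4}. \tag{13}
$$

Restrict all clusters to $\mathbb X_t$. The observation has law $P_\nu$ with $\nu=\tilde\nu-\nu^-$, where $\tilde\nu$ corresponds to $\tilde Z$ and $\nu^-$ to $Z^-$. By (5), $|\nu^-|\le C$. The childless immigrants give $\nu_1\ge\mu e^{-\Lambda}\ge1/4$.

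On $\mathbb X_t^k$ we have $c_k(x)=\sum_{l\ge0}\frac1{l!}\int_{\mathbb X_t^l}\tilde\nu_{k+l}(x,y)\,dy$. This implies the Bonferroni inequalities

$$
0\le c_k-\tilde\nu_k\le\int_{\mathbb X_t}c_{k+1}(\cdot,y)\,dy,\qquad0\le\tilde\nu_1-c_1+\int_{\mathbb X_t}c_2(\cdot,y)\,dy\le\int_{\mathbb X_t^2}c_3(\cdot,y)\,dy .
$$

Recall that $c_1(s,i)=m_i$. With (13), these inequalities give $|\tilde\nu_k-\tilde\nu_k'|\le\varepsilon e^{-\operatorname{diam}/8}$ for $k\le4$, where $\varepsilon=C/N$ in case (a) and $\varepsilon=C/N^2$ in case (b). The clusters with at least five points have total intensity at most $\int_{\mathbb X_t^5}c_5\le CtN^{-4}\le C$.

Apply Lemma 6.1, putting these large clusters and the two terms $\nu^-$ into $r$. ∎

### 6.2. A family of kernels

Let $\mathcal B_+\subset\mathcal B$ be the subalgebra in which $f$ vanishes on $(-\infty,0)$. Let $\mathcal B_{\mathbb R}$ be the subspace of real-valued elements, that is, those with $f$ even. The map $w\mapsto w+\bar w$ is an isomorphism from $\mathcal B_+$ onto $\mathcal B_{\mathbb R}$.

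Let $z(\omega)=(1-\mathrm i\omega)^{-2}$, the transform of $se^{-s}$. Both $z$ and $z/\bar z=\big(2(1-\mathrm i\omega)^{-1}-1\big)^2$ belong to $\mathcal B_+$. Put $\beta=1/(8\|z\|)$. For $w\in\mathcal B_+$ with $\|w\|\le2$, define $\phi_w$ by

$$
\hat\phi_w=g=\beta zw,\qquad\text{so that }\|g\|\le1/4 .
$$

For $j+l\ge2$, let $H_{jl}(w)=g^j\bar g^l/(\beta^2|z|^2)$. This equals $w\bar w\,g^{j-1}\bar g^{\,l-1}$ if $j,l\ge1$, and $(z/\bar z)w^2g^{j-2}$ if $l=0$; also $H_{lj}=\bar H_{jl}$. Thus $H_{jl}$ is a polynomial map into $\mathcal B$. On $\{\|w\|\le2\}$, it and its differential are bounded by $C(j+l)4^{-j-l}$. Set

$$
\bar\alpha_{jl}(p)=p^{j+l}+p(1-p)\mathbf 1_{\{j=l=1\}},\qquad\Phi_p(w)=\sum_{j+l\ge2}\bar\alpha_{jl}(p)H_{jl}(w)\in\mathcal B_{\mathbb R}.
$$

By (8), $\beta^2|z|^2\Phi_p(w)$ is the spectrum $S$ when $\eta_{11}=0$.

Let $w_*=1+\tau\,\widehat{\varpi\mathbf 1_{[0,\infty)}}$. Choose $\tau\in(0,1/24]$ so small that $v\mapsto\bar w_*v+w_*\bar v$ is an isomorphism from $\mathcal B_+$ onto $\mathcal B_{\mathbb R}$. Let $\mathcal U$ be the open ball of $\mathcal B_+$ with centre $w_*$ and radius $8\tau$.

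Every $w=c+\hat f\in\mathcal U$ has $\|w\|\le2$, $c\ge1/2$ and $f\ge0$. Its kernel is

$$
\phi_w(s)=\beta\Big(cse^{-s}+\int_0^s(s-x)e^{-(s-x)}f(x)\,dx\Big)\ge0 .
$$

It satisfies $\phi_w(0)=0$, $\phi'_w(0)\ge\beta/2$, $\Lambda\in[\beta/2,1/4]$ and $|\phi_w|+|\phi_w'|+|\phi_w''|\le C\varpi$.

As $p\to0$, $p^{-1}\Phi_p$ converges in $C^1(\mathcal U)$ to $w\mapsto w\bar w$. We can therefore fix $p_0\in(0,1/4)$ such that the differential of $\Phi_{p_0}$ at $w_*$ is invertible. The implicit function theorem gives a Lipschitz map $\Theta$, from an open neighbourhood of $(p_0,1,0)$ in $\mathbb R^2\times\mathcal B_{\mathbb R}$ to $\mathcal U$, such that

$$
\lambda^{-1}\Phi_p\big(\Theta(p,\lambda,\Xi)\big)=\Phi_{p_0}(w_*)+\Xi. \tag{14}
$$

Put $\lambda_0=1$, and let $(p_1,\lambda_1)$ be either of the two alternatives

$$
(p_0+3\delta,\ 1)\qquad\text{or}\qquad(p_0,\ 1+3\delta). \tag{15}
$$

Here $\delta\in(0,1/4)$ is so small that $p_1\le1/4$ and $(p_1,\lambda_1,0)$ lies in the domain of $\Theta$. For $\iota\in\{0,1\}$, set $N_\iota=\lfloor\lambda_\iota N\rfloor$. Fix $R_0$ such that $(\mu,\phi_w,p_\iota)\in\mathcal Q_{R_0}$ for both alternatives and all $\mu\in[1/2,8]$, $w\in\mathcal U$.

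### 6.3. Coupling the two hypotheses

By a *coupling* we mean random pairs $(\vartheta_\iota,\theta^\iota)$, $\iota=0,1$, on one probability space, with two properties:

- $\vartheta_\iota=(\mu_\iota,\phi_{W_\iota},p_\iota)$, where $\mu_\iota\in[1/2,8]$ and $W_\iota\in\mathcal U$;
- $\theta^\iota$ is an $N_\iota\times N_\iota$ matrix of i.i.d. Bernoulli($p_\iota$) entries, independent of $\vartheta_\iota$.

Let $P^\iota$ be the law of the observation for the parameter $\vartheta_\iota$ and the graph $\theta^\iota$.

**Proposition 6.3.** *Fix $K\ge1$, $D>0$ and one of the alternatives (15). There is $c>0$ such that, for large $N$ and $t\le D\,t_K(N)$, there is a coupling in which $P^0$ and $P^1$ have affinity at least $c$ with probability at least $c$.*

We need two estimates on the random matrix, proved in Appendix B. Put

$$
\alpha_{jl}(\theta,\Lambda)=N\sum_{i=1}^NA_N^j(1,i)\,A_N^l(1,i)\,\frac{\ell_N(i)}{\ell_N(1)} .
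$$

**Lemma 6.4.** *(i) There is a function $\varepsilon_N(\theta)\ge0$ with $\mathbb E[\varepsilon_N]\le CN^{-1/2}$ such that, for $j+l\ge2$ and $0\le\Lambda\le1/4$,*

$$
|\alpha_{jl}(\theta,\Lambda)-\bar\alpha_{jl}(p)|+|\partial_\Lambda\alpha_{jl}(\theta,\Lambda)|\le C(j+l)\,\varepsilon_N(\theta).
$$

*(ii) For $0\le\Lambda\le1/4$ and every $i$, $\ \mathbb E\big|(1-\Lambda p)\ell_N(i)-1-\Lambda(L_N(i)-p)\big|\le C/N$.*

*Proof of Proposition 6.3 for $K\ge2$.* Take $W_\iota=w_*$ and $\mu_\iota=1-\Lambda p_\iota$. Consider the $\lfloor\sqrt N\rfloor^K$ half-open cubes of the grid $N^{-1}\mathbb Z^K$ that lie in $[0,N^{-1/2}]^K$.

The vector $(L_{N_\iota}(i)-p_\iota)_{i\le K}$ has independent, rescaled binomial coordinates, on a lattice of mesh at most $1/N$. By the de Moivre–Laplace local limit theorem, it falls in each cube with probability at least $cN^{-K/2}$. We can thus couple the graphs so that the two vectors lie in the same cube with probability at least some $c_0>0$.

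By Lemma 6.4(ii) and Markov's inequality, there is $D'$ such that $\max_{i\le K}|m_i^0-m_i^1|\le D'/N$ with probability at least $c_0/2$. Lemma 6.2(a) concludes. ∎

*Proof of Proposition 6.3 for $K=1$.*

**Step 1.** Consider a graph $\theta$ of size $N_\iota$ with $\theta_{11}=0$, and the kernel $\phi_w$. By (3), the transform of $s\mapsto c_2(s,0)$ is

$$
\hat c_2=2m_1\operatorname{Re}\hat\psi_{11}+\sum_im_i|\hat\psi_{1i}|^2=\frac{m_1}{N_\iota}\sum_{j+l\ge2}\alpha_{jl}(\theta,\Lambda)\,g^j\bar g^l ,
$$

where $\Lambda=\beta w(0)$. The terms with $j+l=1$ vanish because $\theta_{11}=0$. Hence

$$
\frac{\hat c_2}{m_1}=\frac{\lambda_\iota}{N_\iota}\,\beta^2|z|^2\Big(\lambda_\iota^{-1}\Phi_{p_\iota}(w)+\mathcal E_\iota(\theta,w)\Big), \tag{16}
$$

with

$$
\mathcal E_\iota(\theta,w)=\lambda_\iota^{-1}\sum_{j+l\ge2}\big(\alpha_{jl}(\theta,\beta w(0))-\bar\alpha_{jl}(p_\iota)\big)H_{jl}(w)\in\mathcal B_{\mathbb R}.
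$$

By Lemma 6.4(i), for $w,w'\in\mathcal U$,

$$
\|\mathcal E_\iota(\theta,w)\|\le C\varepsilon_{N_\iota}(\theta),\qquad\|\mathcal E_\iota(\theta,w)-\mathcal E_\iota(\theta,w')\|\le C\varepsilon_{N_\iota}(\theta)\|w-w'\|. \tag{17}
$$

**Step 2.** Take $\theta^0$ and $\theta^1$ independent. For a large constant $C_0$, each event

$$
G_\iota=\{\theta^\iota_{11}=0,\ \varepsilon_{N_\iota}(\theta^\iota)\le C_0N^{-1/2}\}
$$

has probability at least $1/2$. Define

$$
w_\iota=\Theta(p_\iota,\lambda_\iota,0),\qquad\Xi_\iota=\mathbf 1_{G_\iota}\,\mathcal E_\iota(\theta^\iota,w_\iota),\qquad W_\iota=\Theta(p_\iota,\lambda_\iota,\Xi_{1-\iota}).
$$

By (17), $W_\iota$ is well defined for large $N$, and $\|W_\iota-w_\iota\|\le CN^{-1/2}$. It is a function of $\theta^{1-\iota}$ alone, and is therefore independent of $\theta^\iota$.

On $G_0\cap G_1$, (14) and (17) give, for both values of $\iota$,

$$
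\lambda_\iota^{-1}\Phi_{p_\iota}(W_\iota)+\mathcal E_\iota(\theta^\iota,W_\iota)=\Phi_{p_0}(w_*)+\Xi_0+\Xi_1+O(1/N)\quad\text{in }\mathcal B .
$$

Since $\lambda_\iota/N_\iota=1/N+O(N^{-2})$, (16) yields on this event

$$
\big\|\hat c_2^{\,0}/m_1^0-\hat c_2^{\,1}/m^1_1\big\|\le CN^{-2}. \tag{18}
$$

These ratios do not depend on the baselines.

**Step 3.** It remains to match the mean rates. Let $\ell^\iota\in[1,4/3]$ be the value of $\ell_{N_\iota}(1)$ for the graph $\theta^\iota$ and the kernel $\phi_{W_\iota}$. Let $\log\mu_0$ be uniform on $[0,2)$ and independent of the graphs. Define $\log\mu_1\in[0,2)$ by

$$
\log\mu_1\equiv\log\mu_0+\log(\ell^0/\ell^1)\pmod 2 .
$$

Each $\mu_\iota$ is independent of $(\theta^0,\theta^1)$. So $(\mu_\iota,W_\iota)$ is independent of $\theta^\iota$, and we have a coupling.

Given the graphs, $\mu_0\ell^0=\mu_1\ell^1$ with probability at least $1/2$. Thus $m_1^0=m_1^1$ and (18) hold together with probability at least $1/8$. Lemma 6.2(b) concludes. ∎

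## 7. Proof of the main result

*Proof of Theorem 2.1.* Part (i) follows from Proposition 4.3, together with Lemma 5.4 if $K=1$ and Lemma 5.2 if $K\ge2$.

For (ii), take the coupling of Proposition 6.3. Since $\theta^\iota$ is independent of $\vartheta_\iota$, every event $F$ of the observation satisfies $\mathbb E[\mathbb P_{N_\iota,\vartheta_\iota}(F)]=\mathbb E[P^\iota(F)]$. By the Cauchy–Schwarz inequality,

$$
P^0(F^c)+P^1(F)\ge\int\min(dP^0,dP^1)\ge\frac12\Big(\int\sqrt{dP^0dP^1}\Big)^2 .
$$

Therefore

$$
\mathbb E[\mathbb P_{N_0,\vartheta_0}(F^c)]+\mathbb E[\mathbb P_{N_1,\vartheta_1}(F)]\ge c^3/2 .
$$

For the first alternative in (15), we have $N_0=N_1=N$. Take $F=\{|\tilde p-p_0|<\delta\}$, on which $|\tilde p-p_1|\ge\delta$.

For the second alternative, take $F=\{|\tilde N/N-1|<\delta\}$. Since $1+\delta<(1-\delta)(1+3\delta)$, we have $|\tilde N/N_1-1|\ge\delta$ on $F$ for large $N$.

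As $\vartheta_0,\vartheta_1\in\mathcal Q_{R_0}\subset\mathcal Q_R$, both bounds follow, with the constant $c^3/4$. ∎

*Proof of Theorem 2.2.* Combine Proposition 4.3 and Lemma 5.5. ∎

*Proof of Proposition 2.3.* The pattern $\theta^K$ is symmetric with probability $(p^2+(1-p)^2)^{K(K-1)/2}$. Combine Proposition 4.3 and Lemma 5.1. ∎

## Appendix A. Proof of Lemma 6.1

Affinity is multiplicative over independent components, and does not decrease under a measurable map such as superposition. So, for countable families,

$$
\mathcal H\Big(\sum_j\nu^{(j)},\sum_j\nu'^{(j)}\Big)\ge\prod_j\mathcal H(\nu^{(j)},\nu'^{(j)}). \tag{19}
$$

Also $\mathcal H(\nu,\nu)=1$ and $\mathcal H(\nu,0)=e^{-|\nu|/2}$.

**Step 1.** Write $\nu=\min(\nu,\nu')+\alpha+\rho$ and $\nu'=\min(\nu,\nu')+\alpha'+\rho'$, with nonnegative terms such that $\alpha_k,\alpha_k'\le\varepsilon e^{-\operatorname{diam}/8}\mathbf 1_{\{k\le4\}}$ and $\rho,\rho'\le r$. In (19), the terms $\rho$ and $\rho'$ contribute a factor at least $e^{-|r|}$.

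From the common part, set aside eight Poisson processes of single points, each of rate $b'=b/8$. Assign one to each of $\alpha_1,\dots,\alpha_4,\alpha'_1,\dots,\alpha_4'$. By (19), it suffices to prove

$$
\mathcal H(b'+\alpha,b')\ge\exp(-C(1+t)\varepsilon^2) \tag{20}
$$

when $\alpha\le\varepsilon e^{-\operatorname{diam}/8}$ charges a single size $k\le4$. Here $b'$ stands for the intensity of single points at rate $b'$.

**Step 2.** For $l\ge1$ and $0\le j\le t/l$, let $\alpha^{l,j}$ be the restriction of $\alpha$ to the clusters with $l-1\le\operatorname{diam}<l$ whose first time lies in $[jl,(j+1)l)$. These clusters lie in the block $E_{l,j}$ of points of $\mathbb X_t$ with time in $[jl,(j+2)l)$.

Give this block its own background, of rate $b_l=b'/(4l^2)$. A point belongs to at most two blocks for each $l$, so the total rate used is at most $2\sum_lb_l<b'$.

**Step 3.** Fix a block, and let $\pi$ be its background Poisson process. Put

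$$
U=b_l^{-k}\sum_{\{x_1,\dots,x_k\}\subset\pi}\alpha^{l,j}(x_1,\dots,x_k).
$$

By the Mecke formula, $\mathbb E[U]=|\alpha^{l,j}|=:d$. Keep only the outcomes with zero or one added cluster. The same formula shows that the law of the background together with the clusters dominates the measure with density $e^{-d}(1+U)$ with respect to the law of $\pi$.

We have $U\le b_l^{-k}\varepsilon e^{-(l-1)/8}|\pi|^k$, where $|\pi|$ is Poisson with bounded mean. Hence

$$
\mathbb E[U^2]\le C\varepsilon^2l^{16}e^{-l/4},
$$

which is at most $1$ for all $l$ if $\varepsilon_0$ is small. Using $\sqrt{1+x}\ge1+x/2-x^2/8$ for $x\ge0$, and $d^2\le\mathbb E[U^2]$, the affinity in the block is at least

$$
e^{-d/2}\,\mathbb E\sqrt{1+U}\ \ge\ 1-\frac{d^2}4-\frac{\mathbb E[U^2]}8\ \ge\ \exp(-\mathbb E[U^2]).
$$

There are at most $1+t$ blocks for each $l$. Multiplying over the blocks by (19) proves (20). ∎

## Appendix B. Proof of Lemma 6.4

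Write $A=A_N$, $\ell=\ell_N$, $\langle x,y\rangle=N^{-1}\sum_ix_iy_i$ and $|x|^2=N^{-1}\sum_i|x_i|^2$. Let $\mathbb J$ be the matrix with all entries equal to $1/N$.

An $N\times N$ matrix with independent centred entries bounded by $1$ has operator norm at most $C(\sqrt N+x)$ with probability at least $1-2e^{-x^2}$ [16, Theorem 4.4.5]. Hence

$$
\mathbb E\|A-p\mathbb J\|_{\rm op}^2\le C/N. \tag{21}
$$

### B.1. Proof of (i)

Put

$$
\varepsilon_N=\|A-p\mathbb J\|_{\rm op}+|\langle\theta_{1\cdot},\mathbf 1\rangle-p|+|\langle\theta_{\cdot1},\mathbf 1\rangle-p|+|\langle\theta_{1\cdot},\theta_{\cdot1}\rangle-p^2| .
$$

By (21) and a variance computation, $\mathbb E[\varepsilon_N]\le CN^{-1/2}$. Since $\|A\|_{\rm op}\le1$, telescoping gives $\|A^j-p^j\mathbb J\|_{\rm op}\le j\varepsilon_N$ for $j\ge1$.

Let $\Lambda$ be complex with $|\Lambda|\le1/3$. Then $|\ell(i)-1|\le1/2$ for all $i$, and $|\ell-(1-\Lambda p)^{-1}\mathbf 1|\le C\varepsilon_N$. Moreover,

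$$
\ell(1)=1+\Lambda\langle\theta_{1\cdot},\ell\rangle=(1-\Lambda p)^{-1}+O(\varepsilon_N).
$$

It follows that $|\ell/\ell(1)-\mathbf 1|\le C\varepsilon_N$.

For $j\ge1$, the row vector $y_j=NA^j(1,\cdot)=\theta_{1\cdot}A^{j-1}$ has entries in $[0,1]$. For $j\ge2$ it satisfies $|y_j-p^j\mathbf 1|\le j\varepsilon_N$. Also $\langle y_1,y_1\rangle=\langle y_1,\mathbf 1\rangle=p+O(\varepsilon_N)$. Hence, for $j,l\ge1$,

$$
\alpha_{jl}=\langle y_j,y_l\rangle+O(\varepsilon_N)=\bar\alpha_{jl}+O((j+l)\varepsilon_N).
$$

For $j\ge2$,

$$
\alpha_{j0}=\alpha_{0j}=\langle\theta_{1\cdot},A^{j-2}\theta_{\cdot1}\rangle=p^j+O(j\varepsilon_N).
$$

These bounds are uniform in the disc $|\Lambda|\le1/3$, where $\alpha_{jl}-\bar\alpha_{jl}$ is holomorphic. Cauchy's estimate gives the bound on the derivative for $|\Lambda|\le1/4$. ∎

### B.2. Proof of (ii)

Put $X=L_N-p\mathbf 1$ and $x=(1-\Lambda p)\ell-\mathbf 1$. From $\ell=\mathbf 1+\Lambda A\ell$ we get $x=\Lambda X+\Lambda Ax$, so that

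$$
x(i)-\Lambda X(i)=\sum_{j\ge1}\Lambda^{j+1}(A^jX)(i).
$$

For $i'\ne i$, the variables $X(i')$ are independent, centred, of variance at most $1/N$, and independent of the $i$-th row of $\theta$. The diagonal term $\theta_{ii}X(i)/N$ is at most $1/N$ in absolute value. Hence $\mathbb E|(AX)(i)|\le C/N$.

For $j\ge2$,

$$
|(A^jX)(i)|\le|A^{j-1}X|\le|AX|\le|\langle X,\mathbf 1\rangle|+\|A-p\mathbb J\|_{\rm op}|X| .
$$

By (21) and the Cauchy–Schwarz inequality, the last expression has mean at most $C/N$. Summing over $j$ completes the proof. ∎
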